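# A Short Proof of the Regret vs. Bandwidth Trade-off for Recommendation Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the trade-off of Song, Fragouli and Shah between learning regret and the number of broadcast transmissions, both for contextual bandits and for messages with a latent cluster structure. The proof applies to their algorithms, needs no bandit theorem, and removes a factor $\sqrt{\log(MK)}$ from the cost of clustering.

## 1 Introduction

A wireless server that recommends content to $N$ users with only $\tau<N$ transmissions must send several users the same message, and this slows its learning. Song, Fragouli and Shah (2018), SFS for short, quantified the effect. With $M$ messages and $K$ contexts, their regret bound is of order $MK(N/\tau)^2$ times a logarithm, and it improves when the messages fall into a few unknown content types. This trade-off is their main result, and it consists of four theorems and a summarizing proposition. Our aim is to prove all five statements by one simpler argument. We keep their numbering.

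The argument fixes the payoffs first. If the payoffs of a message in a context are listed in advance, there is a last sample size $W$ at which their average is inaccurate. Beyond it the estimate stays accurate, whatever the algorithm does, so learning reduces to waiting for enough users. Two exponential moments, one for $W$ and one for the arrivals, then give every bound. Each takes one line to prove.

For the contextual problem, the original proof is already fairly short. It treats abnormal arrivals and abnormal payoffs separately, and it imports the case $\tau=N$ from the bandit literature (Auer, Cesa-Bianchi and Fischer 2002). Here one application of Markov's inequality handles both sources of error, and one formula covers every $\tau$.

For the latent problem, the saving is larger. The original proof of Theorem 3 splits the regret into four terms. At each time $t$ it controls the payoffs and bounds the arrivals from both sides at $t$ and $t/6$, under side conditions on $t$. It also needs a probabilistic covering construction. We use a single time window, the pigeonhole principle and an explicit covering. The resulting bound is stronger and holds uniformly in all parameters.

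**Related Work.** The individual tools are known. Listing payoffs in advance is the reward-stack model (Lattimore and Szepesvári 2020, Section 4.6). The last time an estimator is inaccurate is a classical object (Hjort and Fenstad 1992). Closest in method are Lattimore (2016), who bounds the regret of index policies through such random times, and Cowan and Katehakis (2015), who analyze forced exploration along each sample path after an almost surely finite time. Finite-time analyses of forced exploration commonly sum error probabilities over time instead (Vakili, Liu and Zhao 2013; Qi, Guo and Zhu 2023), as SFS do. Our covering is a standard blow-up construction (Gordon, Kuperberg and Patashnik 1995, Section 6.1).

Our contribution is to combine these tools into a short proof of the trade-off. SFS also published a related conference paper (2019). Our comparisons are with the 2018 text, of which we know no later simplification.

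## 2 System Model and Proof Setup

**Contextual Bandits with One Broadcast.** We use the model of SFS, with $M,T\ge2$. In each timeslot $t\le T$, a group of $N$ users arrives with contexts $x_t(1),\dots,x_t(N)\in[1:K]$. The context vectors are i.i.d. over time, with any dependence allowed within a slot. The mean number of users with context $k$ in a slot is $\nu_k$, and the server knows a bound $0<\nu\le\min_k\nu_k$.

The server sees the contexts, broadcasts a message $a_t\in[1:M]$, and observes each user's payoff. Payoffs are independent and lie in $[0,1]$. Their law depends only on the context $k$ and the message $m$, and has mean $\mu(k,m)$. All means are multiples of some $\Delta\le1$, and the server knows a bound $0<\delta\le\Delta$. (SFS write $\underline\nu,\underline\Delta$ for $\nu,\delta$.) The learning regret is

$$R(T)=\mathbb E\sum_{t=1}^T\Big[\max_m\sum_{n=1}^N\mu(x_t(n),m)-\sum_{n=1}^N\mu(x_t(n),a_t)\Big],$$

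so a slot costs at most $N$. The estimate $\bar r(k,m)$ is the average of all payoffs seen so far for the pair $(k,m)$, and is arbitrary if there are none. Logarithms are natural, and $O(\cdot)$ hides only absolute constants.

**Several Broadcasts.** For the trade-off, contexts are independent and uniform. The users of a slot are split at random into $\tau$ subgroups of size $N/\tau$, and each subgroup is compared with the best single message for it. Following SFS, we treat the subgroups as consecutive slots. This is the model above after the substitution

$$(N,\;T,\;\nu)\longmapsto\big(N/\tau,\;\tau T,\;N/(\tau K)\big).\tag{1}$$

Appendix C also covers unequal subgroups and payoffs reported only at the end of a slot.

**Latent Content Types.** In Section 4 the messages are partitioned into $L$ unknown types. In every context, messages of the same type have equal means, and messages of different types have means at least $\delta$ apart.

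**Settled Pairs.** For each pair $(k,m)$, draw in advance an infinite i.i.d. *stack* of payoffs, independent of the arrivals and of the other stacks. The $j$-th user with context $k$ to receive $m$ gets the $j$-th entry. This does not change the law of the process.

Given an accuracy $\varepsilon\in(0,1]$, let $W_{k,m}$ be the largest $j\ge1$ for which the average of the first $j$ entries differs from $\mu(k,m)$ by at least $\varepsilon$. Set $W_{k,m}=0$ if there is no such $j$. Call the pair *settled* once it has more than $W_{k,m}$ samples. From then on, $|\bar r(k,m)-\mu(k,m)|<\varepsilon$ at all times.

## 3 Broadcasting with Contexts

**Algorithm 1 Description.** The algorithm has a parameter $p\ge0$, the number of passes. In the slots $t\le Mp$ it broadcasts the messages in round robin. Afterwards it broadcasts a maximizer of $\sum_n\bar r(x_t(n),m)$, and it keeps updating its estimates. SFS take

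$$p=\frac{16N^2}{\nu\delta^2}\log(MNKT).$$

**Algorithm 1 Performance.** Appendix B proves the following bound.

**Theorem 1.** *For every $p\ge0$,*

$$R(T)\le NMp+\frac{20MN^4T}{\delta^2}\exp\Big(-\frac{p\nu\delta^2}{8N^2}\Big).\tag{2}$$

*In particular, the choice of SFS gives $R(T)=O\big(\frac{MN^3}{\nu\delta^2}\log(MNKT)\big)$.*

**Regret vs. Bandwidth.** Substituting (1) in (2) gives the whole curve, including its endpoint (Appendix C). Write $\log_+=\max(\log,0)$.

**Theorem 2.** *For uniform arrivals and $1\le\tau\le N$, Algorithm 1 with a suitable $p$ has*

$$R(T)=O\Big(\frac{MN^2K}{\tau^2\delta^2}\Big(1+\log_+\frac{N^2T}{\tau K}\Big)\Big).$$

*This is $O\big(\frac{MN^2K}{\tau^2\delta^2}\log(MNKT)\big)$ for every $\tau$. For $\tau=N$ and $NT\ge2K$, it is $O\big(\frac{MK}{\delta^2}\log(NT/K)\big)$.*

The condition $NT\ge2K$ only keeps the last logarithm away from zero.

## 4 Using the Latent Structure

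### 4.1 Algorithm 2: One User per Timeslot

Here $N=1$ and the contexts are uniform.

**Algorithm 2 Description.** SFS use two routines.

*Routine 1* takes the least $s$ for which there are $s$-element sets $\mathcal S_1,\dots,\mathcal S_K$ of messages such that any two messages lie in a common set. Each two messages are assigned a context $k$ whose set contains both.

*Routine 2* defines the distance between $m$ and $m'$ as $|\bar r(k,m)-\bar r(k,m')|$, where $k$ is their assigned context. The distance between two clusters is the largest distance from a member of one to a member of the other. Starting from singletons, the routine merges the closest two clusters as long as their distance is below $\delta/2$.

Let $D(t)=32\delta^{-2}\log t$. When context $k$ arrives in slot $t$, the algorithm serves one message as follows, with arbitrary tie-breaking.

1. If a message of $\mathcal S_k$ has fewer than $D(t)$ samples in context $k$, serve it.
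2. Otherwise run Routine 2 and take one representative per cluster, always using the same representatives for the same partition. If one has fewer than $D(t)$ samples in context $k$, serve it.
3. Otherwise serve the representative with the largest estimate in context $k$.

**Algorithm 2 Performance.** Appendices D and E prove the following bound.

**Theorem 3.** *Algorithm 2 has*

$$R(T)\le K(5s+L)\lceil D(T)\rceil+\frac{7\sqrt{KM}}{\delta}+K=O\Big(\frac{M\sqrt K+KL}{\delta^2}\log T\Big).$$

For fixed $\delta$, SFS state this with $M\sqrt{K\log(MK)}$ in place of $M\sqrt K$.

### 4.2 Algorithm 3: Groups of N Users

**Algorithm 3 Description.** In the slots $t\le Mp_1$, the algorithm broadcasts all messages in round robin. It then runs Routine 2, making every comparison in a context $k^*$ of largest arrival rate. Finally it runs Algorithm 1 with $p_2$ passes on one representative per cluster. If $\hat L$ clusters were found, exploration ends at time $Mp_1+\hat Lp_2$, where

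$$p_1=\frac{32K}{\delta^2}\log(NTM),\qquad p_2=\frac{16N^2}{\nu\delta^2}\log(\hat LNKT).$$

**Algorithm 3 Performance.** Appendix F proves the following bound, and also shows how to proceed when $k^*$ is unknown.

**Theorem 4.** *Algorithm 3 has*

$$R(T)=O\Big(\frac{NKM}{\delta^2}\log(NTM)+\frac{LN^3}{\nu\delta^2}\log(LNKT)\Big).$$

**Regret vs. Bandwidth.** Substituting (1) in Theorem 4, and in Theorem 3 when $\tau=N$, gives the latent trade-off.

**Proposition 1.** *For uniform arrivals and $1\le\tau\le N$, Algorithm 3 has*

$$R(T)=O\Big(\frac{NKM}{\tau\delta^2}\log(NTM)+\frac{LN^2K}{\tau^2\delta^2}\log(LNKT)\Big).$$

*For $\tau=N$, Algorithm 2 has $R(T)=O\big(\delta^{-2}(M\sqrt K+KL)\log(NT)\big)$.*

SFS write $\log T$ in the last bound, as in the setting of one user per slot. The two logarithms are within a factor of two once $T\ge N$.

## References

Auer, P.; Cesa-Bianchi, N.; and Fischer, P. 2002. Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47:235–256.

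Cowan, W., and Katehakis, M. N. 2015. Asymptotic behavior of minimal-exploration allocation policies: Almost sure, arbitrarily slow growing regret. arXiv:1505.02865.

Gordon, D. M.; Kuperberg, G.; and Patashnik, O. 1995. New constructions for covering designs. arXiv:math/9502238.

Hjort, N. L., and Fenstad, G. 1992. On the last time and the number of times an estimator is more than ε from its target value. *Annals of Statistics* 20(1):469–489.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58:13–30.

Lattimore, T. 2016. Regret analysis of the anytime optimally confident UCB algorithm. arXiv:1603.08661.

Lattimore, T., and Szepesvári, C. 2020. *Bandit Algorithms*. Cambridge University Press.

Qi, H.; Guo, F.; and Zhu, L. 2023. Forced exploration in bandit problems. arXiv:2312.07285.

Song, L.; Fragouli, C.; and Shah, D. 2018. Regret vs. bandwidth trade-off for recommendation systems. arXiv:1810.06313.

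Song, L.; Fragouli, C.; and Shah, D. 2019. Interactions between learning and broadcasting in wireless recommendation systems. In *IEEE International Symposium on Information Theory*, 2549–2553.

Vakili, S.; Liu, K.; and Zhao, Q. 2013. Deterministic sequencing of exploration and exploitation for multi-armed bandit problems. *IEEE Journal of Selected Topics in Signal Processing* 7(5):759–767.

## A Two Exponential Moments

We let arrivals continue past $T$, so that every phase and window below is defined.

**Payoffs.** Hoeffding's inequality (1963) says that the average of $j$ i.i.d. variables in $[0,1]$ differs from its mean by at least $\varepsilon$ with probability at most $2e^{-2\varepsilon^2j}$. Hence $W_{k,m}$ is almost surely finite, and

$$\mathbb E\,e^{\varepsilon^2W_{k,m}}\le1+\sum_{j\ge1}e^{\varepsilon^2j}\cdot2e^{-2\varepsilon^2j}\le\frac3{\varepsilon^2}.\tag{3}$$

**Arrivals.** Let $A$ count the users with context $k$ in $h$ prescribed slots, and let $0<\theta\le1/N$. The slots are independent and $e^{-u}\le1-u/2$ on $[0,1]$, so

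$$\mathbb E\,e^{-\theta A}\le(1-\theta\nu_k/2)^h\le e^{-\theta h\nu_k/2}.\tag{4}$$

**Round robin.** Consider at least $p$ passes over a list of messages, starting at a fixed time. The list may depend on the past. For $0<\theta\le\min(\varepsilon^2,1/N)$,

$$\Pr\{m\text{ is listed and }(k,m)\text{ is unsettled at the end}\}\le\frac5{\varepsilon^2}\,e^{-\theta p\nu_k/2}.\tag{5}$$

To see this, condition on the stacks and the past. This fixes $W_{k,m}$ and, if $m$ is listed, $\lfloor p\rfloor>p-1$ future slots in which it is broadcast. If the pair stays unsettled, the count $A$ for these slots is at most $W_{k,m}$. By Markov's inequality, this has conditional probability at most $e^{\theta W_{k,m}}\,\mathbb Ee^{-\theta A}$. Apply (4), average using (3), and note that $3e^{\theta\nu_k/2}\le3\sqrt e<5$.

## B Proof of Theorem 1

Take $\varepsilon=\delta/(2N)$ and $\theta=\varepsilon^2$. Exploration costs at most $NMp$.

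A later slot $t$ uses at most $NM$ pairs $(x_t(n),m)$. If all were settled when exploration ended, every estimated sum has error below $\delta/2$. The true sums are multiples of $\Delta\ge\delta$, so the broadcast is then optimal. Since $x_t$ is independent of the stacks and the past, (5) bounds the probability of a suboptimal broadcast by

$$NM\cdot\frac{20N^2}{\delta^2}\exp\Big(-\frac{p\nu\delta^2}{8N^2}\Big).$$

Multiplying by $NT$ gives (2). For the choice of SFS, the exponential equals $(MNKT)^{-2}$. The second term of (2) is then at most $20N^2/\delta^2$, which the first absorbs because $\nu\le N$. ∎

## C Proof of Theorem 2

Put $g=N/\tau$ and $\lambda=\log_+(g^2\tau T/K)$, and take $p=8gK\lambda/\delta^2$. After the substitution (1), the bound (2) reads

$$R(T)\le\frac{8MKg^2\lambda}{\delta^2}+\frac{20Mg^4\tau T}{\delta^2}e^{-\lambda}\le\frac{MKg^2}{\delta^2}(8\lambda+20).\qquad∎$$

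Two remarks on the reduction (1) apply to both Algorithms 1 and 3.

*Unequal subgroups.* If $\tau$ does not divide $N$, use subgroups of sizes $\lfloor N/\tau\rfloor$ and $g=\lceil N/\tau\rceil$. Then (4) holds with group size $g$ and rate $g/(2K)$. Doubling the numbers of passes gives the same bounds up to constants.

*Delayed reports.* If payoffs are reported only after all $\tau$ transmissions, wait out the slot in which an exploration phase ends. This adds at most $N$ per phase, independently of $T$. Later delays are harmless because settled pairs stay settled. No algorithm can avoid such a term: with one context and two means $1/2$ and $1$, the first slot costs at least $N/4$ for one of the two orderings.

## D The Size of the Subsets

Let $q=\lfloor\sqrt K\rfloor\ge\sqrt K/2$, and split the messages into blocks $B_1,\dots,B_q$ of size at most $\lceil M/q\rceil$. Any two messages lie in one of the $q^2\le K$ sets $B_i\cup B_j$. Padding these sets to a common size, and repeating sets if needed, shows that

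$$s\le2\lceil M/q\rceil\le4M/\sqrt K+2.\tag{6}$$

## E Proof of Theorem 3

Take $\varepsilon=\delta/4$. *Routine 2 returns the true partition whenever all pairs it reads are settled.* Indeed, distances are then below $\delta/2$ within a type and above $\delta/2$ across types. So the routine never joins two types, and it cannot stop while a type is split.

Let $W=\max_{k,m}W_{k,m}$ and $U=\lfloor e^{\varepsilon^2W/2}\rfloor$. Since $D(t)=2\varepsilon^{-2}\log t$, we have $D(t)>W$ for all $t>U$. Thus, *after slot $U$, every pair with at least $D(t)$ samples is settled.* By Jensen's inequality and (3),

$$\mathbb EU\le\Big(\sum_{k,m}\mathbb Ee^{\varepsilon^2W_{k,m}}\Big)^{1/2}\le\frac{7\sqrt{KM}}\delta.$$

Let $b=\lceil D(T)\rceil$, and consider the window of $4Ksb$ slots following slot $U$. The time $U$ depends only on the stacks, so it is independent of the arrivals. By (4) with $\theta=1$ and Markov's inequality, the probability that some context arrives at most $sb$ times in the window is at most $Ke^{sb}e^{-2sb}\le K/T$. This event contributes at most $K$ to the regret.

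Suppose that it does not occur. We charge every slot up to the end of the window, at a cost of $U+4Ksb$, and may assume that the window ends before $T$.

Up to time $T$, Steps 1 and 2 serve any given pair at most $b$ times. In particular, context $k$ triggers Step 1 at most $sb$ times. One of its arrivals in the window therefore gets past Step 1, and at that moment all pairs $(k,m)$ with $m\in\mathcal S_k$ are settled. This holds for every $k$. Hence, after the window, Routine 2 always returns the true partition, with the same $L$ representatives.

From then on, Step 3 compares settled estimates of all $L$ types and costs nothing. Steps 1 and 2 involve at most $K(s+L)$ pairs and cost at most $K(s+L)b$. Altogether,

$$R(T)\le\mathbb EU+4Ksb+K(s+L)b+K,$$

and (6) completes the proof. ∎

For nonuniform arrivals, the same proof works with a window of $\lceil4sb/\nu\rceil$ slots.

## F Proof of Theorem 4

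We may assume $T>Mp_1\ge M$, since otherwise $R(T)\le NMp_1$.

Apply (5) to the first phase with $\varepsilon=\delta/4$ and $\theta=\varepsilon^2/N$. Since $\nu_{k^*}\ge N/K$, we have $\theta p_1\nu_{k^*}/2\ge\log(NTM)$. So some pair $(k^*,m)$ is unsettled with probability at most $80/(\delta^2NT)$, which contributes at most $80/\delta^2$ to the regret.

Otherwise the clustering is correct, by the first paragraph of Appendix E. Exploration then costs at most $N(Mp_1+Lp_2)$, with $\hat L=L$ in $p_2$, and the best representative in each slot is a best message.

Whatever clusters are found, the second phase has at least $16N^2\log(NT)/(\nu\delta^2)$ passes. The argument of Appendix B, applied to the listed messages, bounds the expected exploitation loss against the best representative by $20MN^4T\delta^{-2}(NT)^{-2}\le20N^2/\delta^2$. Therefore

$$R(T)\le\frac{32NKM}{\delta^2}\log(NTM)+\frac{16LN^3}{\nu\delta^2}\log(LNKT)+\frac{100N^2}{\delta^2}.$$

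The second term absorbs the third because $\nu\le N$. ∎

*Unknown $k^*$.* Let $Z(k,m)$ be the sample counts after the first phase, which depend only on the arrivals. The server can use the context that maximizes $\min_mZ(k,m)$. Given the arrivals, (3) bounds the probability of an unsettled pair in that context by $3M\varepsilon^{-2}\sum_me^{-\theta Z(k^*,m)}$, with $\varepsilon$ and $\theta$ as in the first phase. By (4), the contribution $80/\delta^2$ becomes at most $80M/\delta^2$, which the first term absorbs.
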